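# The cost of positional features in temporal graph networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The temporal graph network PINT owes its extra expressive power to relative positional features, which count the temporal walks of each length below $d$ between two nodes. Its update rule takes time linear in the number of nodes $n$ per event. We determine how far this can be improved. For $m$ events, $q\ge m$ queries and fixed $d\ge3$, let $\ell=\lfloor (d-1)/2\rfloor$ and $\Phi=\min\{mn,\ m^{2\ell/(\ell+1)}q^{1/(\ell+1)}\}$. We compute the features exactly and online in total time $O(q+\Phi\log m)$. For PINT's setting $d=4$ and $q=O(m)$, this is $O(\sqrt m\log m)$ per event. Conversely, every subtraction-free algorithm needs $\Omega(\Phi)$ operations. For $d\le4$ and real event weights, so does every arithmetic algorithm. Schemes that keep their state at the nodes, including random projections, need $\Omega(n)$ bits per event. Finally, truncating the features is never safe: on graphs with twelve nodes, a two-layer PINT can need every walk length up to the temporal diameter.

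## 1 Introduction

Temporal graph networks (TGNs) predict future links from a stream of timestamped events [2]. Embedding the two endpoints separately misses how they are related, so recent models add pairwise features built from temporal walks [1, 3, 4, 5]. Souza, Mesquita, Kaski and Garg [1] introduced one such model, PINT. They proved that its walk counts make it more expressive than both message-passing TGNs and causal anonymous walks [3].

The counts are expensive. At each event, PINT updates one vector for every node that an endpoint can reach, which may be almost all $n$ nodes. Later models gain speed by giving up exactness: NAT [5] uses fixed-size caches, and TPNet [4] uses random projections. Three questions remain. Is linear time per event necessary? Can a small sketch at each node keep the same information? Can the dimension be capped without losing expressive power?

| Class of algorithms | Upper bound | Lower bound |
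|---|---|---|
| Node-local, $d\ge4$ | $O(n)$ words [1] | $\Omega(n)$ bits (Prop. 1) |
| Subtraction-free, $d\ge3$ | $O(\min\{n,m^{1-1/\lceil d/2\rceil}\}\log m)$ (Prop. 5) | $\Omega(\min\{n,m^{1-1/\lceil d/2\rceil}\})$ (Prop. 2) |
| Arithmetic, $d\in\{3,4\}$ | $O(\min\{n,\sqrt m\}\log m)$ (Prop. 5) | $\Omega(\min\{n,\sqrt m\})$ (Prop. 3) |

*Table 1: Amortized cost per event, with $m$ events and $\Theta(m)$ queries.*

We first show that PINT's update is nearly optimal among all schemes that, like a memory module, change only the states of an event's endpoints. We then allow arbitrary data structures and prove lower bounds in terms of nodes, events and queries together. None of these bounds assumes a hardness conjecture.

A new algorithm attains the latter bounds up to one logarithm. It uses the fact that a new event can only be the *first* step of a temporal walk. For comparison, the best bound we know for counting three-step paths between queried nodes in a general dynamic graph is $O(m^{2/3-\varepsilon})$ per operation, with $\varepsilon\le1/24$ [8, 9]. For temporal walks we reach the exponent $1/2$.

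**The paper contributes:**

- to our knowledge, the first exact algorithm for the features of PINT and TPNet with sublinear update and query time on every sparse stream;
- matching lower bounds, which identify when PINT's original update is already optimal;
- graphs of constant size on which PINT needs exactly the trivial upper bound on $d$.

## 2 Preliminaries

**Temporal graphs.** An *event* $(u,v,t)$ is an undirected edge between distinct nodes, with timestamp $t$ and a weight $w$. A *walk* of length $k$ is a sequence $(v_0,t_1,v_1,\dots,t_k,v_k)$ in which every $(v_{i-1},v_i,t_i)$ is an event and $t_1>\dots>t_k$. Its weight is the product of its event weights. The *temporal diameter* $\Delta$ is the greatest length of a walk.

**Positional features.** For $0\le k<d$, let $r_{j\to u}[k]$ be the total weight of the walks of length $k$ from $u$ to $j$. The arrow follows the notation of [1]. Unit weights give PINT's features. The weights $e^{\lambda t}$ give TPNet's walk matrices, up to a known factor. Both papers use $d=4$. At an event $(u,v,t)$, PINT adds $w\,r_{j\to v}[k-1]$ to $r_{j\to u}[k]$ for all $j$ and $k\ge1$, and symmetrically for $v$.

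**PINT.** The *temporal computation tree* (TCT) of a node is its depth-$L$ unfolding along all events, with edges labeled by timestamps. To embed a link $(u,v)$, an $L$-layer PINT annotates each node $j$ in the TCTs of $u$ and $v$ with its memory state, $r_{j\to u}$ and $r_{j\to v}$. It then runs message passing and combines the two root embeddings. Isomorphic annotated TCTs always receive equal embeddings, and injective layers separate non-isomorphic ones [1, Lemma 1 and Proposition 2]. Memory states are invariant under automorphisms of the temporal graph.

**The maintenance problem.** Events arrive in chronological order, and those with equal timestamps arrive as one *batch*. Between batches, a *query* $(u,j)$ asks for the current vector $r_{j\to u}$. It must be answered before the next batch arrives. A stream has at most $n$ nodes, $m$ events and $q$ queries, where $d\le n\le m\le q$. The condition $q\ge m$ reflects that each event is predicted before it is observed. We fix $d\ge3$, let hidden constants depend on it, and write

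$$\ell=\lfloor (d-1)/2\rfloor,\qquad \Phi=\min\{mn,\ m^{2\ell/(\ell+1)}q^{1/(\ell+1)}\}.$$

**Models of computation.** An algorithm is *arithmetic* if it handles weights only through $+,-,\times,\div$, comparisons and real constants. It is *subtraction-free* if it uses only $+$, $\times$ and nonnegative constants. Our lower bounds count only these operations. The algorithm may know all endpoints, timestamps and queries in advance and process them for free. Only the weights are revealed online. Our upper bound counts all work, and for unit weights every number fits in $O(\log m)$ bits.

## 3 The limits of positional features

We examine three ways to reduce the cost: sketching, changing the data structure, and truncating. Appendix A contains the proofs.

### 3.1 Keeping the state at the nodes

Call a scheme *node-local* if it works as follows. Each node holds a state. At an event, the two endpoints exchange prefix-free binary messages and update their states. A query $(u,j)$ is answered from the states of $u$ and $j$. All maps are arbitrary and may use node identities, timestamps and shared randomness. This covers TGN memory, PINT's counters and TPNet's projections at any finite precision.

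**Proposition 1 (Limitations of node-local schemes).** *Suppose a node-local scheme decides whether $r_{j\to u}[3]>0$, with success probability at least $2/3$ on each query. Then on some unit-weight forest with $n$ nodes, it sends $\Omega(n^2)$ bits in expectation.*

A forest has fewer than $n$ events, so the cost is $\Omega(n)$ bits per event. The bound also applies to approximating the features within any multiplicative factor.

### 3.2 Using arbitrary data structures

**Proposition 2 (Subtraction-free algorithms).** *There is a stream on which every subtraction-free algorithm performs $\Omega(\Phi)$ multiplications. This holds even if the algorithm need only be correct for weights in $\{0,1\}$.*

Weight zero deletes an event. So Proposition 2 applies to any subtraction-free program that returns PINT's unweighted counts on all substreams of the hard stream.

At the dimension used in practice, subtraction does not help, and neither does fast matrix multiplication.

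**Proposition 3 (Arithmetic algorithms).** *Let $d\in\{3,4\}$. There is a stream on which every arithmetic algorithm performs $\Omega(\min\{mn,\ m\sqrt q\})$ operations in the worst case. This holds even if the weight vector is restricted to a nonempty open set.*

For example, the weights may be required to be positive and to increase with time, as in TPNet.

### 3.3 Truncating the features

The cost grows with $d$, so one would like a dimension beyond which nothing is gained. Static graphs have one. By the Cayley–Hamilton theorem, two sequences of walk counts in an $n$-node graph that agree below length $n$ agree forever. Temporal graphs have no such length.

**Lemma 1.** *For every $h\ge0$ there is a unit-weight temporal graph with six nodes and $2^h$ timestamps, containing nodes $u,j,j'$ such that $r_{j\to u}[k]\ne r_{j'\to u}[k]$ exactly when $k=2^h$.*

Coordinates beyond $\Delta$ vanish, so dimension $\Delta+1$ is as good as any larger one. It cannot be lowered even by one.

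**Proposition 4 (The role of dimension).** *Let $L\ge2$ and $\Delta=2^h+1\ge L$. There is a temporal graph with $2L+8$ nodes and temporal diameter $\Delta$, together with two candidate links, such that:*

1. *no $L$-layer PINT with $d\le\Delta$ distinguishes the links, whatever its memory module;*
2. *an $L$-layer PINT with $d=\Delta+1$ distinguishes them.*

## 4 Checkpointed walk counting

By Proposition 1, a faster algorithm must avoid copying a node's history to each new neighbor. We store that history once, at occasional checkpoints, and let queries find it.

**Cuts.** Fix an integer $1\le D\le m$. Each node counts its events since its last cut. If the batch at time $t$ would raise this count above $D$, the node receives two *cuts*, at times $t^-$ and $t^+$ immediately before and after the batch, and its count is reset. The cuts divide the node's timeline into *blocks*.

**Definition 1 (Short and long stops).** For a walk $(v_0,t_1,\dots,t_k,v_k)$, let $t_0$ be the current time and $t_{k+1}=-\infty$. For $0\le i\le k$, *stop* $i$ is *long* if $v_i$ has a cut in $(t_{i+1},t_i)$, and *short* otherwise.

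Short stops limit branching in both directions, even at nodes of high degree.

**Lemma 2.** *There are at most $4m/D$ cuts. At any query, and immediately before the events of a batch are inserted, each of the following sets has at most $D^a$ elements and can be listed in time $O(D^a)$, for $a<d$:*

1. *the walks of length $a$ from a given node whose stops $0,\dots,a-1$ are short;*
2. *the walks of length $a$ to a given node whose stops $1,\dots,a$ are short.*

**Stored quantities.** Write a cut as $c=(v,\tau)$, with node $v$ and time $\tau$. We keep three structures.

- The *row* $R_c[j,k]$ is the value of $r_{j\to v}[k]$ at time $\tau$.
- The *column* $C^s_u[c,i]$, for $0\le s\le i<d$, is the total weight of the walks of length $i$ from $u$ to $v$ that have $t_i>\tau$ and whose stops $0,\dots,s-1$ are short.
- The *frontier* $F_u$ has one entry for each walk of length $\ell+1$ from $u$ whose stops $0,\dots,\ell$ are short. The entry holds the walk's weight under the key $(v_{\ell+1},t_{\ell+1})$. We store $F_u$ as a balanced search tree with subtree sums.

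**Queries.** A query explores at most $\ell$ steps from each end, through short stops only. A walk with a long stop near its start is completed by a row. A walk whose long stops are all near its end is completed by a column. A walk with no long stop is listed directly or completed by the frontier.

**Proposition 5 (Cost of exact features).** *Checkpointed walk counting is deterministic, exact and subtraction-free. It takes amortized time $O(m/D+D^\ell\log m)$ per event and time $O(D^\ell\log m)$ per query. For a suitable $D$, the faster of this algorithm and PINT's update takes total time $O(q+\Phi\log m)$.*

Together with Propositions 2 and 3, this determines the cost in the respective models up to a factor $O(\log m)$. PINT's update is optimal there when $n\le m^{(\ell-1)/(\ell+1)}q^{1/(\ell+1)}$, and it is beaten polynomially when $n$ is polynomially larger. For $d=4$, the threshold is $n=\sqrt q$.

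## 5 Conclusion

Exact positional features do not require linear time per event. With a constant number of queries per event, their subtraction-free cost is $\min\{n,m^{1-1/\lceil d/2\rceil}\}$ up to a logarithm. For $d\ge4$, reaching this cost on sparse streams requires leaving the node-local design of PINT and TPNet.

The lower bounds hold in the stated models and are not word-RAM lower bounds. We leave open whether subtraction helps for $d\ge5$ and whether the logarithm is needed. We have not evaluated the algorithm experimentally.

## A Proofs

### A.1 The hard stream

Take integers $N\ge D\ge1$ and $K\ge1$. Let $Z$ be the set of tuples $z=(z_0,\dots,z_{2\ell})$ in which $z_{\ell-1}$ and $z_{2\ell}$ lie in $[N]$ and all other coordinates lie in $[D]$. Thus $|Z|=N^2D^{2\ell-1}$.

Read indices modulo $2\ell+1$, and define the *windows* $I_i=\{i,\dots,i+\ell\}$ for $0\le i\le2\ell$. Any two indices lie in a common window, and each index lies in at least two windows. The window $I_{2\ell}$ contains both $\ell-1$ and $2\ell$. Every other window contains exactly one of them.

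One *copy* of the stream is defined as follows.

- **Nodes.** For $0\le i\le2\ell$, layer $i$ consists of the tuples $x_i(z)=(i;z_i,\dots,z_{i+\ell-1})$.
- **Events.** For each $i<2\ell$ and each assignment of the coordinates in $I_i$, one event joins $x_i(z)$ and $x_{i+1}(z)$.
- **Queries.** For each assignment of the coordinates in $I_{2\ell}$, there is one query $(x_0(z),x_{2\ell}(z))$.

All timestamps are distinct. The events of $I_{2\ell-1},\dots,I_1$ arrive first, in this order. Then come the *rounds*, one for each node $u$ of layer 0. A round consists of the events at $u$, followed by the queries from $u$.

A walk of length $2\ell$ from layer 0 to layer $2\ell$ advances one layer at every step. It therefore spells a string of $3\ell$ symbols. If its endpoints form a query, the last $\ell-1$ symbols repeat the first $\ell-1$. Hence the walks counted by coordinate $2\ell$ of a query correspond bijectively to the tuples $z\in Z$ that agree with that query. Let $E(z)$ be the set of $2\ell$ events on the walk for $z$.

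The hard stream consists of $K$ successive copies on the same nodes, each with its own weights.

**Lemma A1.** *One can choose $N,D,K$ so that the hard stream has at most $n$ nodes, $m$ events and $q$ queries, and $K|Z|=\Omega(\Phi)$.*

*Proof.* Let $n'=n/(2\ell+1)$ and $m'=m/(2\ell+1)$, so $1\le n'\le m'\le q$. The size limits hold if

$$ND^{\ell-1}\le n',\qquad KND^\ell\le m',\qquad KN^2D^{\ell-1}\le q.$$

If $(n')^{\ell+1}\le(m')^\ell$, take $N=D=\lfloor(n')^{1/\ell}\rfloor$ and $K=\lfloor m'/D^{\ell+1}\rfloor\ge1$. The three inequalities hold, and $K|Z|=KD^{2\ell+1}=\Omega(mn)$.

Otherwise let $D_0=\max\{m'/n',\ ((m')^2/q)^{1/(\ell+1)}\}$. Then $1\le D_0\le(m')^{1/(\ell+1)}$. Take $K=1$, $D=\lfloor D_0\rfloor$ and $N=\lfloor m'/D_0^\ell\rfloor\ge D$. The three left-hand sides are at most $m'/D_0$, $m'$ and $(m')^2/D_0^{\ell+1}$, so the inequalities hold. Finally, $|Z|=\Omega(m^2/D_0)=\Omega(\Phi)$. ∎

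### A.2 Proof of Proposition 1: Limitations of node-local schemes

Let $N=\lfloor(n-1)/3\rfloor$, and let $X$ be uniform in $\{0,1\}^N$. Use a hub $c$ and nodes $a_i,j_i,u_i$ for $i\in[N]$. The events are:

- $(a_i,j_i,i)$ for every $i$;
- $(c,a_i,N+i)$ for every $i$ with $X_i=1$;
- $(u_s,c,2N+s)$ for every $s$.

They form a forest, and at the end $r_{j_i\to u_s}[3]=X_i$ for all $i$ and $s$.

Let $\rho$ be all the randomness, and let $M_s$ be the message that $u_s$ receives. The final state of $j_i$ depends only on $\rho$. The final state of $u_s$ depends only on $(M_s,\rho)$. So each $X_i$ can be guessed from $(M_s,\rho)$ with error at most $1/3$.

Fano's inequality gives $H(X_i\mid M_s,\rho)\le0.92$, and therefore

$$H(M_s\mid\rho)\ge H(X\mid\rho)-H(X\mid M_s,\rho)\ge0.08N.$$

The expected length of a prefix-free message is at least its entropy. Summing over $s$ gives $0.08N^2$ bits on average over $X$, and hence for some $X$. ∎

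### A.3 Proof of Proposition 2: Subtraction-free algorithms

Fix one copy of the hard stream and set all earlier weights to zero. Everything computed before this copy becomes a nonnegative constant. The operations performed during the copy form a circuit whose variables are its events. Each gate computes a polynomial with nonnegative coefficients.

We show that this circuit has at least $|Z|$ product gates. Summing over the copies and applying Lemma A1 then finishes the proof.

**Step 1: The monomials of an output.** Consider the output for coordinate $2\ell$ of a query. Replace every positive exponent in its polynomial by 1. The result is multilinear and agrees with the true feature on all 0/1 inputs, so it equals the true feature. No terms cancel. Thus the supports of the output's monomials are exactly the sets $E(z)$ with $z$ agreeing with the query.

**Step 2: A product gate for each $z$.** Call a monomial *full* if the windows of its variables cover all $2\ell+1$ indices. A monomial with support $E(z)$ is full. A constant or a single variable is not.

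Fix $z$, and let $o$ be the output for its query. We descend from $o$, keeping a gate $g$, a full monomial $\nu$ of $g$, and a monomial $\mu$ such that:

- $\mu\nu$ has support $E(z)$;
- $\mu\nu'$ is a monomial of $o$ for every monomial $\nu'$ of $g$.

Step 1 lets us start with $g=o$ and $\mu=1$. At a sum gate, move to an input that contains $\nu$. At a product gate $g=g_1g_2$, write $\nu=\nu_1\nu_2$, where $\nu_i$ is a monomial of $g_i$. If $\nu_1$ is full, continue with $(g_1,\nu_1,\mu\nu_2)$. Otherwise, if $\nu_2$ is full, continue symmetrically. Both invariants are preserved.

The descent cannot reach an input of the circuit. It therefore stops at a product gate $g(z)=g_1g_2$ where neither $\nu_1$ nor $\nu_2$ is full.

**Step 3: The gate determines $z$.** Choose an index $p$ that $\nu_1$ does not cover. The monomial $\mu\nu_1\nu_2$ has a variable from every event window. So each window containing $p$ is either the query window or the window of a variable of $\mu\nu_2$. The windows containing $p$ cover all indices. Hence the query and the variables of $\mu\nu_2$ together specify all of $z$.

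Let $\nu'$ be any monomial of $g_1$. Then $\mu\nu_2\nu'$ is a monomial of $o$, so its support is $E(z')$ for some $z'$ that agrees with the query. The previous paragraph forces $z'=z$.

Thus every variable in the polynomial of $g_1$ lies in $E(z)$. The same holds for $g_2$, and so for $g(z)$. Since $g(z)$ has a full monomial, its variables specify $z$. The map $z\mapsto g(z)$ is therefore injective. ∎

### A.4 Proof of Proposition 3: Arithmetic algorithms

Use the hard stream with $\ell=1$. Its three layers have $N$, $D$ and $N$ nodes, and it has $KN$ rounds.

An algorithm with bounded worst-case cost has finitely many computation paths on this stream. One of them is followed on a set of weight vectors of positive measure. Along this path every value is a rational function of the weights, and the outputs equal the true features identically.

Consider a round at a node $u$, with new weights $y=(y_1,\dots,y_D)$. For each node $j$ of layer 2, the algorithm outputs

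$$r_{j\to u}[2]=a_j+\sum_{b=1}^D y_bM_{bj}.$$

Here $a_j$ depends only on earlier weights, and $M_{bj}$ is the sum of the weights of all events so far between $b$ and $j$. The $ND$ quantities $M_{bj}$ are nonempty sums of disjoint sets of variables. They are therefore algebraically independent over $\mathbb R$.

Suppose the round performs $S$ operations. These read at most $2S$ values that were available before the round. Let $\mathbb F$ be the field those values generate over $\mathbb R$. Each output has the form $P(y)/Q(y)$ with $P,Q\in\mathbb F[y]$ and $Q\ne0$.

For every real vector $\bar y$ with $Q(\bar y)\ne0$, it follows that $a_j+\sum_b\bar y_bM_{bj}\in\mathbb F$. Such vectors are dense in $\mathbb R^D$, so they span it affinely. Hence every $M_{bj}$ lies in $\mathbb F$.

The transcendence degree of $\mathbb F$ is thus at least $ND$, which gives $2S\ge ND$. Summing over the rounds yields at least $KN^2D/2$ operations. By Lemma A1 this is $\Omega(\Phi)$, and $\Phi=\min\{mn,\ m\sqrt q\}$ when $\ell=1$. ∎

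### A.5 Proof of Lemma 1

A *letter* is a $3\times3$ matrix $I+sx(e_ae_b^\top+e_be_a^\top)$, where $a\ne b$, $s=\pm1$, and $x$ is an indeterminate. A *word* is a product of letters.

A word $W$ defines a temporal graph on the six nodes $1^\pm,2^\pm,3^\pm$. Give its letters decreasing timestamps from left to right. The letter with parameters $a,b,s$ contributes the two simultaneous events $a^+b^{s}$ and $a^-b^{-s}$.

Expanding the product sums over walks on $\{1,2,3\}$, each weighted by the product of its signs. Each such walk from $a$ to $b$ lifts uniquely to a walk from $a^+$. The lift ends at $b^+$ or $b^-$ according to that product. Hence

$$W_{ab}=\sum_k\big(r_{b^+\to a^+}[k]-r_{b^-\to a^+}[k]\big)x^k.$$

It suffices to build a word of length $2^h$ with $W_{13}=x^{2^h}$.

[*Base case*] For $h=0$, take the letter with $a=1$, $b=3$ and $s=1$.

[*Induction step*] Define the signed permutation matrix $J$ by $Je_1=e_2$, $Je_2=-e_1$ and $Je_3=e_3$. Then $y^\top Jy=y_3^2$ for every vector $y$.

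Letters are symmetric, and conjugation by $J$ maps letters to letters. So $W'=W\cdot JW^\top J^{-1}$ is a word of twice the length. With $y=W^\top e_1$, we obtain

$$W'_{12}=e_1^\top WJW^\top e_1=y^\top Jy=W_{13}^2.$$

Exchanging the names 2 and 3 completes the step. ∎

### A.6 Proof of Proposition 4: The role of dimension

Call the graph of Lemma 1 the *core*, and put $p_0^\pm=3^\pm$. For each sign, add a path $p_0^\pm p_1^\pm\cdots p_L^\pm$, and a node $u^\pm$ joined to $1^\pm$.

The two copies of each new edge are simultaneous, and all new events are later than the core. Timestamps strictly decrease along the paths from $p_0$ to $p_L$, and the events at $u^\pm$ are the latest of all. All node features are equal, as are all edge features. Write $v^\pm=p_L^\pm$. The two links are $(u^+,v^+)$ and $(u^+,v^-)$, at a time after all events.

The graph has $2L+8$ nodes, and the sign flip $\sigma$ is an automorphism. We use three facts.

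(a) A walk from $u^+$ cannot leave the core once it has used a core event. So it never reaches $p_i^\pm$ with $i\ge1$. By the proof of Lemma 1, the vectors $r_{3^+\to u^+}$ and $r_{3^-\to u^+}$ differ exactly in coordinate $2^h+1=\Delta$.

(b) A walk from $v^\pm$ gets no further than $p_{L-1}^\pm$. The nodes $p_{L-1}^\pm$ and $p_L^\pm$ are at distance at least $L+1$ from $u^+$.

(c) A walk that uses core events uses at most one other event, namely its first. A walk without core events has length at most $L$. Together with (a), this shows that the temporal diameter is $\Delta$.

**Statement 1.** By (b), both $r_{j\to v^+}$ and $r_{j\to v^-}$ vanish throughout the TCT of $u^+$. That tree therefore has the same annotation for both links.

The map $\sigma$ carries the TCT of $v^+$ to that of $v^-$. It preserves memory states, and $r_{\sigma j\to v^-}=r_{j\to v^+}$. These two trees contain only the nodes $p_i^\pm$, so (a) gives $r_{\sigma j\to u^+}[k]=r_{j\to u^+}[k]$ for all $k<\Delta$. For $d\le\Delta$ the annotated TCTs are isomorphic, and the links receive equal embeddings.

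**Statement 2.** No node has two events with the same timestamp. Any isomorphism between the TCTs of $v^+$ and $v^-$ must therefore match the leaves $3^+$ and $3^-$. For $d=\Delta+1$ their annotations differ, by (a). Injective layers and an injective readout then separate the links. ∎

### A.7 Proof of Lemma 2

Each pair of cuts can be charged to more than $D$ incidences between that node and its events, and no incidence is charged twice. There are at most $2m$ incidences, so there are at most $4m/D$ cuts.

A block with more than $D$ events lies between two cuts $t^-$ and $t^+$, so all its events are simultaneous. In particular, at the stated moments the first and last blocks of every node have at most $D$ events.

If the first stop of a walk is short, its first event lies in the last block of its start node. If the final stop is short, its final event lies in the first block of its end node. If an interior stop is short, its two events have different timestamps and lie in the same block, which then has at most $D$ events.

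Each step, forward or backward, thus has at most $D$ choices. To list the choices, we store every block as a list with its size and bounding cuts. Every event points to its blocks at both endpoints. ∎

### A.8 Proof of Proposition 5: Cost of exact features

**Step 1: Processing a batch.** We create the cuts at $t^-$, insert the events, and then create the cuts at $t^+$.

*Creating a cut $c=(v,\tau)$.* To compute $R_c$, start with $R_c[v,0]=1$ and zeros elsewhere. Scan the past batches from latest to earliest. For each event of weight $w$, in each orientation $(a,b)$, add $wR_c[a,k-1]$ to $R_c[b,k]$. All right-hand sides use the values from before that batch was scanned. This counts each walk once.

Initialize the column entries of $c$ to zero, except that $C_v^0[c,0]=1$.

The new cut makes stop 0 long for every walk from $v$, and it changes no other stop. So we empty $F_v$ and set $C_v^s$ to zero for all $s\ge1$. The cost of emptying $F_v$ is charged to its insertions. The rest takes time $O(m)$.

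*Inserting events.* Consider an event of weight $w$, in each orientation $(u,v)$. The new walks that start with it are obtained by prepending it to a walk from $v$ that existed before the batch. Stop 0 of the new walk is short. Its stop $i+1$ has the status that stop $i$ of the old walk had just before the insertion. Therefore, for every cut $c$ and all $i\ge1$ and $s\le i$, we update

$$C_u^s[c,i]\ \leftarrow\ C_u^s[c,i]+w\,C_v^{\max(s-1,0)}[c,i-1].$$

We also list the walks of length $\ell$ from $v$ whose stops $0,\dots,\ell-1$ are short. We prepend the event to each and insert the results into $F_u$.

All increments and lists for a batch are computed before any is applied. By Lemma 2, each event costs $O(m/D+D^\ell\log m)$. The cuts cost $O(m^2/D)$ in total, which gives the amortized bound.

**Step 2: Answering a query.** Fix $u$, $j$ and $k<d$, so that $k\le2\ell+1$. Each walk of length $k$ from $u$ to $j$ belongs to exactly one of three classes.

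*(i) Some stop with index at most $\ell$ is long.* Let $i$ be the first long stop. For each $i\le\min(k,\ell)$, list the prefixes of length $i$ whose stops $0,\dots,i-1$ are short.

For a given prefix, let $c=(v_i,\tau)$ be the last cut of $v_i$ before $t_i$. Skip the prefix if there is none. A continuation is valid and makes stop $i$ long exactly when $t_{i+1}<\tau$. So the prefix contributes its weight times $R_c[j,k-i]$.

*(ii) Stops $0,\dots,\ell$ are short and a later stop is long.* Let $i$ be the last long stop. For each $i$ with $\ell+1\le i\le k$, list the suffixes from $v_i$ to $j$ whose stops $i+1,\dots,k$ are short. Their length is $k-i\le\ell$.

For a given suffix, let $c=(v_i,\tau)$ be the first cut of $v_i$ after $t_{i+1}$. Skip the suffix if there is none. A prefix is valid and makes stop $i$ long exactly when $t_i>\tau$. So the suffix contributes its weight times $C_u^{\ell+1}[c,i]$.

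*(iii) All stops are short.* If $k\le\ell$, list these walks directly. Otherwise, list the suffixes from $v_{\ell+1}$ to $j$ whose stops $\ell+2,\dots,k$ are short. Their length is $k-\ell-1\le\ell$.

For a given suffix, let $\tau$ be the time of the first cut of $v_{\ell+1}$ after $t_{\ell+2}$, or $\infty$ if there is none. A prefix is valid and makes stop $\ell+1$ short exactly when $t_{\ell+2}<t_{\ell+1}<\tau$. These prefixes form one range of keys in $F_u$. Their total weight is a sum of $O(\log m)$ stored values, which we multiply by the weight of the suffix.

The conventions for $t_0$ and $t_{k+1}$ cover empty prefixes and suffixes. Each walk is counted exactly once. By Lemma 2, the query takes time $O(D^\ell\log m)$.

**Step 3: Choosing $D$.** The algorithm only adds and multiplies weights, and it never branches on them. Since $q\ge m$, its total time is $O(m^2/D+qD^\ell\log m)$.

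If $\Phi=mn$, use PINT's update, which is subtraction-free and takes time $O(mn+q)$. Otherwise $q<m^2$, and the choice $D=\lfloor(m^2/q)^{1/(\ell+1)}\rfloor$ gives time $O(\Phi\log m)$. ∎

## B Additional related works

**Counting walks and cycles.** Splitting by degree and meeting in the middle go back to Alon, Yuster and Zwick [6], who detect $d$-cycles in static graphs in time $O(m^{2-1/\lceil d/2\rceil})$. Dynamic versions handle triangles [7] and four-cycles [8, 9]. Proposition 5 attains the static exponent online, for every $d$, while enforcing the temporal order. The step that makes this possible is to classify the stops of a walk instead of its nodes. Counting temporal walks by scanning the stream, as we do for rows, is standard [20].

**Lower-bound techniques.** The hard stream is an unbalanced, temporal version of the clique-to-cycle embedding of Lincoln, Vassilevska Williams and Williams [10]. Fan, Koutris and Zhao developed such embeddings for sum-product queries [11] and proved circuit lower bounds for these queries [12]. The gate-counting argument follows Schnorr [13], and Jukna [14] studied circuits that count on 0/1 inputs. Proposition 3 adapts the incompressibility method for dynamic matrix–vector products [15]. Proposition 1 uses the standard argument for the index problem [16].

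**Truncated encodings.** Flora et al. [19] study truncated walk encodings on static graphs, where lengths linear in $n$ suffice. Lemma 1 uses the correspondence between signings and two-fold lifts [17]. Its doubling step was inspired by the folding of continued fractions [18].
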